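\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace}
\usepackage[round]{natbib}

\newcommand{\loco}{\textsc{Loco}\xspace}
\newcommand{\dloco}{\textsc{Dual-Loco}\xspace}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{^{\top}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\brr}{\widehat\beta^{\mathrm{rr}}}
\newcommand{\bloco}{\widehat\beta^{\mathrm{loco}}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{\textsc{Loco} Revisited: Optimal Error Rates for\\ Distributing Ridge Regression in One Round}
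\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \loco algorithm splits the features of a ridge regression problem at random among $K$ workers, each of which broadcasts $s$ projected features once. Existing bounds on its error depend on the rank of the design and grow with $K$. We show that the relative squared error of the coefficients is $O(d/(Ks))$, where $d$ is the effective dimension, so that the bound improves as workers are added. No assumption on the signal or the noise is needed, and the result extends to convex losses. We then give a data-dependent projection of the same size with error $O(d^2/(Ks^2))$. Finally, we prove a matching lower bound for all one-round protocols. For $s\gtrsim\log K$ the optimal rate is $\min\{1,\,d/(Ks),\,d^2/(Ks^2)\}$, up to the logarithmic number of bits used to encode a real number.
\end{abstract}

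\section{Introduction}

When the features of a regression problem are stored on different machines, no machine can evaluate the loss on its own. Iterative methods deal with this by exchanging residuals many times. \citet{loco} proposed an alternative, \loco, which communicates only once. Each of $K$ workers compresses its block of features to $s$ columns and broadcasts them. It then runs ridge regression on its own raw features together with the columns it has received, and reports the coefficients of the raw features.

Two questions are basic for such a method: (1) how far is the result $\bloco$ from the ridge solution $\brr$, and (2) could a different use of the same messages do better? The main theorem of \citet{loco} addresses the first. For a design $X$ of rank $r$, in a linear model with enough signal in the top $J$ principal components, it states that
\begin{equation}\label{eq:old}
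\E_\varepsilon\nrm{\bloco-\brr}^2\le\frac{5K}{c\lambda_J}\Big(\frac1{(1-\rho)^2}-1\Big)R(X\brr),
\qquad \rho=C\sqrt{\frac{r\log(2r/\delta)}{(K-1)s}}.
\end{equation}
Here $R$ is the prediction risk, $\lambda_J$ is the $J$th eigenvalue of the covariance matrix and $c$ measures the amount of shrinkage. The best later guarantee we know of is for \dloco \citep{dualloco}, where the relative squared error is bounded by a multiple of $Kr\log(2r/\delta)/s$. Both bounds need a low rank, and both deteriorate as $K$ grows. Both papers end by asking how the communication of the method compares with lower bounds.

In this work we answer the two questions for the task of recovering $\brr$. If $d$ bounds the effective dimension of the problem, the optimal relative squared error is
\begin{equation}\label{eq:psi}
\psi(d,K,s)=\min\Big\{1,\ \frac{d}{Ks},\ \frac{d^2}{Ks^2}\Big\}.
\end{equation}
The second term is attained by \loco as it stands. The third is attained by changing the projection and nothing else.

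\paragraph{Outline and Contribution.}
In \S\ref{sec:related} we review earlier work, and in \S\ref{sec:setting} we fix the problem and the communication model. In \S\ref{sec:algo} we recall \loco and define the new projection. The results are in \S\ref{sec:analysis}. Theorem~\ref{thm:main} gives the rate $d/(Ks)$ for the original algorithm. At fixed confidence and message size, this is smaller than the \dloco bound by a factor of order at least $K^2r\log(2r)/d$. Theorem~\ref{thm:pc} gives the rate $d^2/(Ks^2)$ for the new projection, and Theorem~\ref{thm:lower} is the lower bound. All proofs are in the Supplementary Information.

\section{Related work}\label{sec:related}

\paragraph{Feature-distributed methods.}
\dloco sums the projected blocks where \loco concatenates them, and it covers smooth convex losses. Its analysis bounds the error of each worker separately and adds up the $K$ bounds. Its authors suggest, on experimental grounds, that a guarantee should also hold for non-smooth losses. \citet{chenzhang} prove matching communication bounds for the feature-distributed lasso, with many rounds and at statistical precision.

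\paragraph{Sketched ridge regression.}
On one machine, the ridge solution can be recovered by sketching the Gram matrix in the dual problem \citep{zhang,chen15,chowdhury}. \citet{kacham} observed that an embedding of constant distortion suffices if one matrix-vector product is also well approximated. They also prove lower bounds for this estimator with oblivious sketches. \citet{ma} develop the matrix-vector argument in terms of the effective dimension. We borrow that argument and the whitening that goes with it. It gives the rate $d/m$ for a single sketch of size $m$. Theorem~\ref{thm:main} shows that $K$ workers, who compress separately and solve $K$ different problems, achieve this rate with $m=Ks$. Theorem~\ref{thm:pc} goes below it.

\paragraph{Block-diagonal projections.}
Concatenating local projections amounts to using a block-diagonal sketch. \citet{srinivasa} and \citet{ghadiri} analyze such sketches with the number of columns per block adapted to its coherence or leverage. We use equal sizes and rely on the random partition, which acts like the hash function of a sparse embedding \citep{cw}.

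\paragraph{Data-dependent sketches.}
\citet{shi} use Frequent Directions to solve ridge regression over a stream of samples, with a squared error that decays quadratically in the sketch size. \citet{huang} show that sampling local singular vectors saves a factor of about $\sqrt K$ over deterministic protocols for approximating a covariance matrix in spectral norm. Theirs is the closest precursor of our new projection. Treating the leading directions exactly and randomizing the rest is also the idea of Hutch++ \citep{meyer}. These works do not bound the relative coefficient error when the features are distributed.

\section{Problem Setting and Notation}\label{sec:setting}

Let $X\in\R^{n\times p}$ have rank $r\ge1$, let $Y\in\R^n$ and let $\lambda>0$. The ridge solution is
\begin{equation}\label{eq:obj}
\brr=\arg\min_\beta\ f(X\beta)+\frac{n\lambda}2\nrm\beta^2,\qquad f(v)=\tfrac12\nrm{Y-v}^2 .
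\end{equation}
With $\lambda_1\ge\lambda_2\ge\dots$ the eigenvalues of $X\tr X/n$, the effective dimension is
\[
d_\lambda=\sum_j\frac{\lambda_j}{\lambda_j+\lambda}\le r .
\]
We write $\nrm\cdot$ for the Euclidean and spectral norms and $\nrm\cdot_F$ for the Frobenius norm. The letter $C$ denotes a sufficiently large absolute constant, which may change between occurrences. Throughout, $\delta\in(0,1/2)$.

\paragraph{Distributing the features.}
Let $K\ge2$ and $p=K\tau$. As in \citet{loco}, the features are partitioned uniformly at random into sets $\cP_1,\dots,\cP_K$ of size $\tau$. Worker $k$ holds the corresponding block $X_k$. The projection dimension $s\le\tau$ is called $\tau_{subs}$ in that paper.

\begin{defn}[One-round protocol]
All workers know $Y$, $\lambda$, the partition and a shared random seed. Each worker broadcasts one message computed from this information and its own block. Worker $k$ then outputs the coefficients indexed by $\cP_k$, using the common information, its block and all messages. The protocol is \emph{linear} if, given the common information, each message is a linear function of the block.
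\end{defn}

\paragraph{Random projections.}
We consider two standard choices of $\Pi_k\in\R^{\tau\times s}$, drawn independently across workers. The first is the Subsampled Randomized Hadamard Transform (SRHT) $\sqrt{\tau/s}\,DHS$, for which \eqref{eq:old} is stated. Here $\tau$ is a power of two, $D$ is a diagonal matrix of random signs, $H$ is the normalized Walsh-Hadamard matrix, and $S$ selects $s$ columns uniformly without replacement. The second is the \emph{sign projection}, whose entries are independent and uniform on $\{\pm s^{-1/2}\}$ \citep{achlioptas}.

\section{Algorithm}\label{sec:algo}

Algorithm~\ref{alg} restates \loco with concatenated random features. All workers use the same $\lambda$.

\begin{algorithm}[ht]
\caption{\loco \citep{loco}}\label{alg}
\begin{algorithmic}[1]
\STATE Draw the partition $\cP_1,\dots,\cP_K$.
\FOR{all workers $k$ in parallel}
\STATE Broadcast $X_k\Pi_k$.
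\STATE Form $\bar X_k=[X_k,\ (X_j\Pi_j)_{j\ne k}]$.
\STATE Solve \eqref{eq:obj} with $\bar X_k$ in place of $X$, and keep the first $\tau$ coefficients.
\ENDFOR
\STATE Assemble the kept coefficients into $\bloco\in\R^p$.
\end{algorithmic}
\end{algorithm}

\paragraph{Alternative Step 3.}
For $s=2q$ we define the \emph{principal component projection}. Worker $k$ computes an orthogonal matrix $V_k\in\R^{\tau\times\tau}$ such that $X_kV_k$ has orthogonal columns of non-increasing norm. It sends the first $q$ of these columns unchanged. It cuts the others into consecutive \emph{layers} of $q$ columns, of which the last may be shorter. Each layer is assigned to $q$ \emph{buckets} by an independent, uniformly random injection, and each column receives an independent random sign. The worker sends the $q$ signed bucket sums. Thus
\[
\Pi_k=V_k\diag(I_q,\Omega_k),
\]
where $\Omega_k\in\{0,\pm1\}^{(\tau-q)\times q}$ has one non-zero entry per row. The bucket sums are orthogonal and each contains at most one column per layer. This will bound their spectral norm for every outcome of the randomness.

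\paragraph{Computational and communication costs.}
With all three projections a worker sends $ns$ numbers and solves a problem with $\tau+(K-1)s$ features. The principal component projection also needs a local singular value decomposition, at cost $O(n\tau\min\{n,\tau\})$. None of the messages depends on $Y$ or $\lambda$.

\section{Analysis}\label{sec:analysis}

The data are fixed. Unless indicated otherwise, probabilities and expectations refer to the partition and the projections. Define
\[
s_0=\begin{cases}
\big(d_\lambda/K+\log(p/\delta)\big)\log(rK/\delta)&\text{for the SRHT},\\
d_\lambda/K+\log(K/\delta)&\text{for the sign projection}.
\end{cases}
\]

\begin{thm}\label{thm:main}
Run \loco with the SRHT or the sign projection, and let $s\ge Cs_0$. There is an event $\cE$, not depending on $Y$, with $\Prob(\cE)\ge1-\delta$ and
\begin{equation}\label{eq:main}
\E\big[\nrm{\bloco-\brr}^2\,\mathbf 1_\cE\big]\le450\,\frac{d_\lambda}{Ks}\,\nrm{\brr}^2\qquad\text{for every }Y.
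\end{equation}
Moreover, for each $Y$, with probability at least $1-2\delta$,
\begin{equation}\label{eq:hp}
\nrm{\bloco-\brr}^2\le C\,\frac{s_0}{s}\,\nrm{\brr}^2 .
\end{equation}
Both bounds remain true if $f$ in \eqref{eq:obj} is any convex function with $1$-Lipschitz gradient. They hold for every convex $f:\R^n\to\R$ if $d_\lambda$ is replaced by $r$, also in $s_0$.
\end{thm}

The bound \eqref{eq:main} depends only on the total number $Ks$ of columns sent. The number of workers no longer appears as a prefactor, the rank is replaced by $d_\lambda$, and there is no logarithm. The last statement of the theorem covers, for example, the hinge loss.

In \dloco a worker receives only $s$ columns, so one may prefer to compare the two algorithms at equal local dimension. In that comparison \eqref{eq:main} still gains a factor of order at least $Kr\log(2r)/d_\lambda$, with messages that are $K-1$ times shorter.

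For a direct comparison with \eqref{eq:old}, let $Y=X\beta^*+\varepsilon$ and $R(X\brr)=n^{-1}\E_\varepsilon\nrm{X(\brr-\beta^*)}^2$. Let $w^*$ be $\beta^*$ in principal component coordinates. Assumptions (A1) and (A2) of \citet{loco} say that $\lambda_J>0$ and that the bound $t$ on the squared norm of the ridge solution satisfies $t\le(1-c)\sum_{j\le J}(w_j^*)^2$, where $c\in(0,1/2)$.

\begin{cor}\label{cor:risk}
In the setting of Theorem~\ref{thm:main}, assume (A1), (A2) and $\E_\varepsilon\nrm{\brr}^2\le t$. With probability at least $1-2\delta$,
\[
\E_\varepsilon\nrm{\bloco-\brr}^2\le\frac{1800}{\delta c^2\lambda_J}\cdot\frac{d_\lambda}{Ks}\,R(X\brr).
\]
\end{cor}

For fixed $c$ and $\delta$, the factor of order $K\rho$ in \eqref{eq:old} becomes one of order at most $\rho^2/\log(2r)$. No lower bound on $n$ is needed. The dependence on $c$ and $\delta$ is less favourable than that stated in \eqref{eq:old}.

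\begin{rem}[The condition on $s$]
Unlike \eqref{eq:old}, Theorem~\ref{thm:main} asks for $s$ to be at least logarithmic however large $K$ is. The proof of \eqref{eq:old} avoids this through the claim that $\bar X_k\bar X_k\tr\succeq(1-\rho)XX\tr$ with probability at least $1-\delta-(p-\tau)e^{-r}$. That claim fails in general. Take $K=r^2$, $\tau=2$, $s=1$ and $r$ orthogonal vectors of equal norm. Use $r-1$ of them once each as columns of $X$, and fill the remaining columns with the last one. Two of the unrepeated columns share a block with probability at least $1-\exp(-\binom{r-1}2/p)$, which tends to $1-e^{-1/4}$. Every other worker then has $\mathrm{rank}(\bar X_k)<r$, although $\rho\to0$ for fixed $\delta$. Our proofs do not use the lemmas of \citet{loco}.
\end{rem}

When $s$ exceeds a multiple of $d_\lambda$, the principal component projection gives a faster rate. Its guarantee needs no exceptional event and no logarithmic condition.

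\begin{thm}\label{thm:pc}
Run \loco for ridge regression with the principal component projection, where $s=2q$ and $q\ge12\max\{d_\lambda,1\}$. Put $T=\lambda^{-1}\sum_{j\ge\lfloor q/2\rfloor}\lambda_j$. Then $T\le2d_\lambda$ and
\[
\E\nrm{\bloco-\brr}^2\le C\,\frac{d_\lambda T}{Ks^2}\,\nrm{\brr}^2\le2C\,\frac{d_\lambda^2}{Ks^2}\,\nrm{\brr}^2 .
\]
\end{thm}

We turn to the second question of the introduction. In order to count bits we restrict the numerical range of the data. For $\Lambda\ge1$, let $\mathcal I(d,\Lambda)$ be the set of instances $(X,Y,\lambda)$ with
\[
d_\lambda\le d,\qquad\nrm X\le\Lambda\sqrt{n\lambda},\qquad0<\nrm Y\le\Lambda\sqrt{n\lambda}\,\nrm{\brr}.
\]

\begin{thm}\label{thm:lower}
There are absolute constants $c_0,\delta_0,C_0>0$ such that the following holds. Let $d\ge2$, $s\ge1$, $\tau\ge26s$ and $n\ge52\max\{d,s\}$. Consider any one-round protocol with messages of $ns$ bits, or any linear one-round protocol with messages of $ns$ real numbers. For some instance in $\mathcal I(d,(np)^{C_0})$, its output $\widehat\beta$ satisfies
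\[
\Prob\Big(\nrm{\widehat\beta-\brr}^2\ge c_0\,\psi(d,K,s)\,\nrm{\brr}^2\Big)\ge\delta_0 .
\]
\end{thm}

\begin{cor}\label{cor:minimax}
Let $d\ge2$ and $C\log(K/\delta)\le s\le\tau$. There is a one-round protocol with messages of at most $ns$ numbers such that, whenever $d_\lambda\le d$, with probability at least $1-\delta$,
\[
\nrm{\widehat\beta-\brr}^2\le\frac C\delta\,\psi(d,K,s)\,\nrm{\brr}^2 .
\]
The protocol is linear if $s\le d$. On $\mathcal I(d,\Lambda)$ it suffices to send $C\log(np\Lambda)$ bits per number.
\end{cor}

Taking $\delta<\delta_0$ shows that \eqref{eq:psi} is the optimal rate, up to the word length. For $d/K+\log K\lesssim s\le d$, \loco with sign projections is optimal among linear protocols up to a constant factor. Solving $\psi=\epsilon^2$ for $s$, a small relative error $\epsilon$ costs on the order of
\[
n\cdot\min\Big\{\frac{d}{K\epsilon^2},\ \frac{d}{\sqrt K\,\epsilon}\Big\}
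\]
bits per worker, up to a factor $\log(np)$, in the range covered by both statements.

\section{Discussion}

The growth with $K$ in earlier bounds for \loco came from the analysis. Once $s\ge Cs_0$, the algorithm has the same error rate as a single sketch with $Ks$ columns. For $s\le d$ no one-round protocol does essentially better. For larger $s$, local principal components gain a further factor $d/s$, which is again optimal.

Some questions remain. We have not determined the optimal rate for all $s$ below $\log K$, and the bounds in bits differ by the word length. The lower bound is a worst-case statement at a small constant failure probability, and it uses columns of very different scales. Standardized or well-conditioned designs may allow shorter messages. Our results are theoretical, and we have not measured when the smaller error of the new projection repays its computational cost.

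\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{SI.\arabic{section}}
\noindent{\Large\textbf{Supplementary Information}}

\section{Proofs of main results}

\paragraph{Proof roadmap.}
We compare every worker with one auxiliary problem, which nobody solves, in which all $K$ blocks are projected. The error of that problem is counted once. Worker $k$ differs from it only through block $k$, and these differences can be summed without a factor $K$ (Lemma~\ref{lem:det}). What remains is a variance computation (Lemma~\ref{lem:var}) and an embedding of constant distortion (Lemma~\ref{lem:embed}). For the lower bound, we make $\brr$ depend on one row of the design whose position is known to a single worker. Standard tools are stated as (F1)--(F5) in \S\ref{sec:support}.

\subsection{SRHT and Sign Projections}

Write $\gamma=n\lambda$ and $\beta=\brr$, and let $\beta_k$ be the part of $\beta$ indexed by $\cP_k$. In the smooth case, where $\nabla f$ is $1$-Lipschitz, put $\Gamma=XX\tr+\gamma I$. For general convex $f$ put $\Gamma=XX\tr$ and read inverses as pseudo-inverses. Define
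\[
A=\Gamma^{-1/2}X,\qquad A_k=\Gamma^{-1/2}X_k,\qquad\Delta_k=A_k(\Pi_k\Pi_k\tr-I)A_k\tr,\qquad\Delta=\sum_k\Delta_k .
\]
Then $\nrm A\le1$. In this subsection and the next, $d=\nrm A_F^2$. This equals $d_\lambda$ in the smooth case and $r$ otherwise.

For $S\subseteq\{1,\dots,K\}$, let $X^S$ be the design in which the blocks in $S$ are replaced by their projections, and let $G^S=X^S(X^S)\tr$. By the optimality condition, the minimizer of \eqref{eq:obj} for this design is $(X^S)\tr\alpha^S$ for some $\alpha^S$ with $-\gamma\alpha^S\in\partial f(G^S\alpha^S)$. Put
\[
z^S=\Gamma^{1/2}\alpha^S,\qquad M^S=I+\sum_{k\in S}\Delta_k .
\]
We write $(u,I)$, $(z,M)$ and $(z_k,M_k)$ for $(z^S,M^S)$ when $S$ is empty, the full set, and the full set without $k$, respectively. Thus $\beta_k=A_k\tr u$, and worker $k$ returns $A_k\tr z_k$. The triangle inequality gives
\begin{equation}\label{eq:split}
\nrm{\bloco-\beta}\le\nrm{A\tr(z-u)}+\Big(\sum_k\nrm{A_k\tr(z_k-z)}^2\Big)^{1/2}.
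\end{equation}
The event in Theorem~\ref{thm:main} is
\[
\cE=\big\{\nrm\Delta\le\tfrac12\ \text{ and }\ \nrm{\Delta-\Delta_k}\le\tfrac12\text{ for all }k\big\}.
\]

\begin{lem}[Summing over workers]\label{lem:det}
On $\cE$,
\[
\nrm{\bloco-\beta}\le13\nrm{\Delta u}+2\Big(\sum_k\nrm{\Delta_ku}^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
In the smooth case, co-coercivity states that $\langle\nabla f(v)-\nabla f(v'),v-v'\rangle\ge\nrm{\nabla f(v)-\nabla f(v')}^2$. For any two sets $S,S'$ it yields
\[
\big\langle\alpha^S-\alpha^{S'},\ (G^S+\gamma I)\alpha^S-(G^{S'}+\gamma I)\alpha^{S'}\big\rangle\le0 .
\]
In the general case, monotonicity of $\partial f$ gives the same inequality without the terms $\gamma I$. Now $\Gamma^{1/2}M^S\Gamma^{1/2}$ equals $G^S+\gamma I$ in the first case and $G^S$ in the second. In both cases we therefore have $\langle z^S-z^{S'},M^Sz^S-M^{S'}z^{S'}\rangle\le0$. If $M^S\succeq I/2$, the Cauchy-Schwarz inequality gives $\nrm{z^S-z^{S'}}\le2\nrm{(M^S-M^{S'})z^{S'}}$. On $\cE$ this shows that
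\[
\nrm{z-u}\le2\nrm{\Delta u},\qquad\nrm{z_k-z}\le2\nrm{\Delta_kz}\le2\nrm{\Delta_ku}+2\nrm{\Delta_k(z-u)} .
\]
Let $N_k=A_k\Pi_k\Pi_k\tr A_k\tr\succeq0$. On $\cE$ we have $\sum_kN_k=AA\tr+\Delta\preceq\frac32I$. Hence
\[
\Delta_k^2\preceq2N_k^2+2(A_kA_k\tr)^2\preceq3N_k+2A_kA_k\tr,\qquad\sum_k\Delta_k^2\preceq6.5\,I .
\]
It follows that $\sum_k\nrm{\Delta_k(z-u)}^2\le26\nrm{\Delta u}^2$. Insert these bounds in \eqref{eq:split} and use $2+2\sqrt{26}<13$.
\end{proof}

\begin{lem}[Variance]\label{lem:var}
Let $\Pi$ be an SRHT, a sign projection or a bucket matrix $\Omega_k$, with $m$ columns. Then $\E\Pi\Pi\tr=I$. For a fixed matrix $B$ with columns $B_i$ and a fixed vector $b$,
\[
\E\nrm{B(\Pi\Pi\tr-I)b}^2\le\frac2m\sum_{i\ne j}\nrm{B_i}^2b_j^2 .
\]
\end{lem}

\begin{proof}
In each case $\Pi\Pi\tr$ has unit diagonal. Its off-diagonal entries are jointly distributed as $\epsilon_i\epsilon_jw_{ij}$, where the $\epsilon_i$ are independent signs, independent of the symmetric array $w$. For the SRHT, $w_{ij}$ is the mean of $m$ draws without replacement from a balanced $\pm1$ population, because distinct rows of $H$ are orthogonal. For the sign projection it is the mean of $m$ independent signs. For $\Omega_k$ it is the indicator that $i$ and $j$ share a bucket. So $\E w_{ij}^2\le1/m$ in all three cases. The products $\epsilon_i\epsilon_j$ with $i<j$ are centred and orthonormal. The expectation to be bounded thus equals $\sum_{i<j}\E w_{ij}^2\,\nrm{B_ib_j+B_jb_i}^2$, and the claim follows.
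\end{proof}

The next lemma is a block version of Chevet's inequality. It is what removes the multiplicative logarithm from $s_0$ for sign projections. For a matrix $A=[A_1,\dots,A_K]$ let $\varphi(A)=\max_k\nrm{A_k}_F$. For a random matrix or scalar $Z$ let $\nrm Z_{L^t}=(\E\nrm Z^t)^{1/t}$.

\begin{lem}\label{lem:chevet}
Let $A=[A_1,\dots,A_K]$ and $B=[B_1,\dots,B_K]$ be arbitrary fixed matrices, and let the $G_k$ be independent standard Gaussian matrices. For $t\ge\log2K$,
\[
\Big\Vert\sum_kA_kG_kB_k\tr\Big\Vert_{L^t}\le C\big(\varphi(A)\nrm B+\nrm A\varphi(B)+\nrm A\nrm B\sqrt t\big).
\]
\end{lem}

\begin{proof}
Let $g_k,h_k$ be independent standard Gaussian vectors. Let $W_A$ have columns $A_kg_k$ and let $W_B$ have columns $B_kh_k$. We first show that
\begin{equation}\label{eq:WA}
\E\nrm{W_A}\le C\big(\varphi(A)+\nrm A\sqrt{\log2K}\big).
\end{equation}
Scale so that $\nrm A=1$, and write $W=W_A$ and $L=2\varphi(A)^2+4\log K$. By (F5), the diagonal part of $W\tr W$ has expected norm at most $L$. Applying (F4) to the off-diagonal part, with an independent copy $W'$, gives
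\[
x:=\E\nrm W^2\le L+4\E\nrm{W\tr W'} .
\]
Given $W$, the $K\times K$ matrix $Z=W\tr W'$ is centred Gaussian, with
\[
\E[ZZ\tr\mid W]=W\tr AA\tr W,\qquad\E[Z\tr Z\mid W]=\diag_l\big(\nrm{A_l\tr W}_F^2\big).
\]
Viewed as a Gaussian vector, $A_l\tr W$ has covariance $\diag_k(A_l\tr A_kA_k\tr A_l)\preceq I$, whose trace is at most $\varphi(A)^2$. So (F5) gives $\E\max_l\nrm{A_l\tr W}_F^2\le L$. By (F2) and Jensen's inequality, $x\le L+4\sqrt{2(x+L)\log2K}$. This implies \eqref{eq:WA}.

For unit vectors $v,w$ put $a_k=A_k\tr v$ and $b_k=B_k\tr w$. We compare the Gaussian processes
\[
\sum_ka_k\tr G_kb_k\qquad\text{and}\qquad\sum_k\big(\nrm{b_k}\langle g_k,a_k\rangle+\nrm{a_k}\langle h_k,b_k\rangle\big).
\]
Within one block, the variance of the increment of the second process between $(a,b)$ and $(a',b')$ exceeds that of the first by
\[
\big(\nrm a\nrm b-\nrm{a'}\nrm{b'}\big)^2+2\big(\nrm a\nrm{a'}-\langle a,a'\rangle\big)\big(\nrm b\nrm{b'}-\langle b,b'\rangle\big)\ge0 .
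\]
By Cauchy-Schwarz, the second process is at most $\nrm B\nrm{W_A}+\nrm A\nrm{W_B}$. The Sudakov-Fernique inequality (F3) and \eqref{eq:WA} now bound $\E\nrm{\sum_kA_kG_kB_k\tr}$ as required. Finally, this norm equals $\nrm{A\diag(G_k)B\tr}$, which is $\nrm A\nrm B$-Lipschitz in the Gaussian entries. Gaussian concentration (F3) gives the $L^t$ bound.
\end{proof}

\begin{lem}[Concatenated projections]\label{lem:embed}
Let $A=[A_1,\dots,A_K]$ be any fixed matrix with blocks of $\tau$ columns, with $\nrm A\le1$, $\varphi(A)^2\le\ell$ and rank at most $r'$, where $r'\ge1$. Put
\[
\zeta=\frac{(\ell+\log(p/\delta))\log(r'/\delta)}s\ \text{ for the SRHT},\qquad\zeta=\frac{\ell+\log(K/\delta)}s\ \text{ for the sign projection}.
\]
With probability at least $1-\delta$, the matrix $\Delta=\sum_kA_k(\Pi_k\Pi_k\tr-I)A_k\tr$ satisfies $\nrm\Delta\le C(\sqrt\zeta+\zeta)$.
\end{lem}

\begin{proof}
\emph{SRHT.} We follow the two steps of \citet{tropp11}. Each of the $p$ vectors $y_{ki}=\sqrt{\tau/s}\,A_kD_kHe_i$ is distributed as $s^{-1/2}A_k\epsilon$, where $\epsilon$ is a vector of independent signs. By (F5) and a union bound, with probability at least $1-\delta/2$ they all satisfy
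\[
\nrm{y_{ki}}^2\le L:=\big(2\ell+4\log(2p/\delta)\big)/s .
\]
Fix such $D_1,\dots,D_K$. Then $\Delta+AA\tr$ is the sum over $k$ of $s$ draws without replacement from $\{y_{ki}y_{ki}\tr\}_i$, and its mean is $AA\tr\preceq I$. All these matrices act on the range of $A$. The claim follows from (F1).

\emph{Sign projection.} Let $t=\log(K/\delta)\ge\log2K$. The matrix $\Delta$ is a quadratic form in the signs with no diagonal terms. By (F4), $\nrm\Delta_{L^t}\le4\nrm{\sum_kA_k\Pi_k\Pi_k'^{\top}A_k\tr}_{L^t}$ with independent copies $\Pi_k'$. A random sign can be written as $\sqrt{\pi/2}\,\E[g\mid\mathrm{sign}(g)]$ with $g$ standard normal. Jensen's inequality therefore gives
\[
\nrm\Delta_{L^t}\le\frac{2\pi}s\Big\Vert\sum_kA_kG_kB_k\tr\Big\Vert_{L^t},\qquad B_k=A_kG_k',
\]
with independent standard Gaussian $G_k,G_k'\in\R^{\tau\times s}$. Split the identity as $I_{Ks}=[J_1,\dots,J_K]$, so that $B=\sum_kA_kG_k'J_k\tr$. Lemma~\ref{lem:chevet} gives $\nrm B_{L^t}\le C(\sqrt\ell+\sqrt s+\sqrt t)$. Each $\nrm{B_k}_F$ is $1$-Lipschitz in $G_k'$ and has mean at most $\sqrt{\ell s}$. By (F3) and $K^{1/t}\le e$, we get $\nrm{\varphi(B)}_{L^t}\le C(\sqrt{\ell s}+\sqrt t)$. A second application of Lemma~\ref{lem:chevet}, conditional on $B$, gives
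\[
\nrm\Delta_{L^t}\le\frac Cs\Big((\sqrt\ell+\sqrt t)(\sqrt\ell+\sqrt s+\sqrt t)+\sqrt{\ell s}+\sqrt t\Big)\le C(\sqrt\zeta+\zeta).
\]
By Markov's inequality, $\nrm\Delta\le e\nrm\Delta_{L^t}$ except with probability $e^{-t}\le\delta$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let $a_j$ be the columns of $A$. The numbers $\nrm{a_j}^2$ lie in $[0,1]$ and sum to $d$. By (F1),
\[
\E\exp\big(\nrm{A_k}_F^2\big)\le\big(1+(e-1)d/p\big)^\tau\le e^{2d/K}.
\]
With probability at least $1-\delta/2$, the partition therefore satisfies $\varphi(A)^2\le\ell:=2d/K+\log(2K/\delta)$. Given such a partition, apply Lemma~\ref{lem:embed} with failure probability $\delta/(2K+2)$ to $A$ and to the $K$ matrices obtained by setting one block of $A$ to zero. Since $s\ge Cs_0$, this shows that $\Prob(\cE)\ge1-\delta$.

Given any partition, the vectors $\Delta_ku=A_k(\Pi_k\Pi_k\tr-I)\beta_k$ are independent and centred. Two distinct features share a block with probability $(\tau-1)/(p-1)\le1/K$. Lemma~\ref{lem:var} thus gives
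\[
\E\nrm{\Delta u}^2=\E\sum_k\nrm{\Delta_ku}^2\le\frac2{Ks}\sum_{i\ne j}\nrm{a_i}^2(\brr_j)^2\le\frac{2d}{Ks}\nrm\beta^2 .
\]
Lemma~\ref{lem:det} and Minkowski's inequality yield \eqref{eq:main}, with the constant $2\cdot15^2=450$.

For \eqref{eq:hp}, fix a partition with $\varphi(A)^2\le\ell$ and append $K$ rows to $A$:
\[
\widetilde A_k=\frac1{\sqrt2}\begin{pmatrix}A_k\\ e_k\beta_k\tr/\nrm{\beta_k}\end{pmatrix},\qquad e_k\in\R^K,
\]
with the convention $0/0=0$. Then $\nrm{\widetilde A}\le1$, $\varphi(\widetilde A)^2\le\ell+1$ and the rank is at most $r+K$. The upper right block of $\sum_k\widetilde A_k(\Pi_k\Pi_k\tr-I)\widetilde A_k\tr$ is $F/2$, where $F$ has columns $\Delta_ku/\nrm{\beta_k}$. By Lemma~\ref{lem:embed}, $\nrm F^2\le Cs_0/s$ except with probability $\delta$. Both $\nrm{\Delta u}^2$ and $\sum_k\nrm{\Delta_ku}^2$ are at most $\nrm F^2\nrm\beta^2$, so Lemma~\ref{lem:det} applies. The total failure probability is at most $\delta/2+\delta/2+\delta$. \qed

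\paragraph{Proof of Corollary~\ref{cor:risk}.}
Let $P_J$ project onto the top $J$ principal directions. By (A1), Minkowski's inequality and (A2),
\[
\sqrt{R(X\brr)/\lambda_J}\ge\big(\E_\varepsilon\nrm{P_J(\brr-\beta^*)}^2\big)^{1/2}\ge\nrm{P_J\beta^*}-\sqrt t\ge\big((1-c)^{-1/2}-1\big)\sqrt t\ge\frac c2\sqrt t .
\]
Hence $\E_\varepsilon\nrm{\brr}^2\le4R(X\brr)/(c^2\lambda_J)$. Since $\cE$ does not depend on $Y$, we can integrate \eqref{eq:main} over $\varepsilon$ and apply Markov's inequality to $\mathbf 1_\cE\,\E_\varepsilon\nrm{\bloco-\brr}^2$. \qed

\subsection{Principal Component Projection}

Let $\mu_{k,1}\ge\mu_{k,2}\ge\dots$ be the squared singular values of $X_k/\sqrt\gamma$, padded with zeros. Put
\[
q'=\lfloor q/2\rfloor,\qquad\theta_k=\frac1q\sum_{i>q'}\mu_{k,i}.
\]
Let $B_k$ consist of the last $\tau-q$ columns of $A_kV_k$. Then $\Delta_k=B_k(\Omega_k\Omega_k\tr-I)B_k\tr$ and $\nrm{B_k\tr u}\le\nrm{\beta_k}$.

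\begin{lem}[Local tails]\label{lem:tails}
We have $T\le2d$. For every outcome of the partition and the projections,
\[
\nrm{B_k}^2\le2\theta_k,\qquad\nrm{B_k}_F^2\le q\theta_k,\qquad\nrm{\Delta_k}\le3\theta_k,\qquad\sum_k\theta_k\le T/q .
\]
Moreover, $\Theta:=\E\sum_k\theta_k\nrm{\beta_k}^2\le T\nrm\beta^2/(Kq)$.
\end{lem}

\begin{proof}
At most $2d$ of the $\lambda_j$ exceed $\lambda$, and $q'\ge2d+1$. For $j\ge q'$ we thus have $\lambda_j/\lambda\le2\lambda_j/(\lambda_j+\lambda)$, and so $T\le2d$.

There are at least $q/2$ indices $i$ with $q'<i\le q+1$, so $\mu_{k,q+1}\le2\theta_k$. Together with $\nrm{\Gamma^{-1}}\le1/\gamma$, this gives the two bounds on $B_k$. The bucket sums of worker $k$ are orthogonal. Each contains at most one column per layer, so its squared norm divided by $\gamma$ is at most
\[
\sum_{l\ge1}\mu_{k,lq+1}\le\mu_{k,q+1}+\frac1q\sum_{i>q}\mu_{k,i}\le3\theta_k .
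\]
Hence $\nrm{B_k\Omega_k}^2\le3\theta_k$. So $\Delta_k$ is a difference of two positive semi-definite matrices of norm at most $3\theta_k$, and $\nrm{\Delta_k}\le3\theta_k$.

Let $Q$ project onto the orthogonal complement of the top $\min\{q'-1,r\}$ left singular vectors of $X$. For the columns $x_j$ of $X$ put $t_j=\nrm{Qx_j}^2/\gamma$, so that $\sum_jt_j=T$. Fix $j\in\cP_k$. Replacing every column $x_i$ of $X_k$ other than $x_j$ by $(I-Q)x_i$ produces a matrix of rank at most $q'$. By the Eckart-Young theorem,
\[
q\theta_k\le\sum_{i\in\cP_k\setminus\{j\}}t_i\qquad\text{for every }j\in\cP_k .
\]
Summing over $k$ gives $\sum_k\theta_k\le T/q$. For the last claim, multiply this inequality by $(\brr_j)^2$ and sum over all features $j$. Then use that distinct features share a block with probability at most $1/K$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:pc}.}
By Lemma~\ref{lem:tails}, $\sum_k\nrm{\Delta_k}\le\omega:=6d/q\le1/2$. In particular $\nrm{M^{-1}}\le2$ and $\nrm{M_k^{-1}}\le2$ always hold. For the squared loss, $Mz=M_kz_k=u=\Gamma^{-1/2}Y$. Therefore
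\begin{align*}
z-u&=-M^{-1}\Delta u=-\Delta u+M^{-1}\Delta^2u,\\
z_k-z&=M_k^{-1}\Delta_kz=\Delta_ku-M_k^{-1}(\Delta-\Delta_k)\Delta_ku+M_k^{-1}\Delta_k(z-u).
\end{align*}
We insert these identities in \eqref{eq:split}, using $\nrm{z-u}\le2\nrm{\Delta u}$ and $\nrm{A_k\tr v}\le\nrm{A\tr v}\le\nrm v$. This gives
\[
\nrm{\bloco-\beta}\le\nrm{A\tr\Delta u}+\Big(\sum_k\nrm{A\tr\Delta_ku}^2\Big)^{1/2}+6\omega\nrm{\Delta u}+2\omega\Big(\sum_k\nrm{\Delta_ku}^2\Big)^{1/2}.
\]
Given the partition, the $\Delta_k$ are independent and centred. Also $\nrm{A\tr B_k}_F^2\le d\nrm{B_k}^2\le2d\theta_k$. Lemmas~\ref{lem:var} and~\ref{lem:tails} then show that
\[
\E\nrm{A\tr\Delta u}^2=\E\sum_k\nrm{A\tr\Delta_ku}^2\le\frac{4d}q\Theta,\qquad\E\nrm{\Delta u}^2=\E\sum_k\nrm{\Delta_ku}^2\le2\Theta .
\]
Since $\omega^2\le3d/q$, Minkowski's inequality gives
\[
\E\nrm{\bloco-\beta}^2\le(4+8\sqrt6)^2\,\frac dq\,\Theta\le(4+8\sqrt6)^2\,\frac{dT}{Kq^2}\,\nrm\beta^2 .
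\]
As $s=2q$, this is the claim. \qed

\subsection{Lower Bound}

Here $d$ is the parameter of Theorem~\ref{thm:lower}. We construct a random instance. Hiding the position of the relevant row is the device behind the classical lower bound for the index problem \citep{knr}. Set $n\lambda=1$ and
\[
g=\min\big\{K,\max\{2,\lceil Ks/d\rceil\}\big\},\quad h=\lceil24Ks/g\rceil,\quad m=gh,\quad N=n-h-1,\quad\kappa=\tfrac1{100}\min\{1,d/s\}.
\]
Since $1\le Ks/g\le\max\{d,s\}$, we have $h\le25Ks/g\le25\max\{d,s\}$. Also $2\le g\le\min\{K,2\max\{1,Ks/d\}\}$. It follows that
\begin{equation}\label{eq:params}
24Ks\le m<p,\qquad N\ge n/2,\qquad h\kappa\le d/4,\qquad\kappa^2/g\ge\psi(d,K,s)/20000 .
\end{equation}

Divide $m$ \emph{active} features into $h$ groups of size $g$. Let $V\in\R^{m\times h}$ contain the normalized indicator vectors of the groups, so that $P=VV\tr$ averages within groups. Let $Z\in\R^{N\times m}$ be standard Gaussian and let $\iota$ be independent and uniform on $\{1,\dots,N\}$. Put $b=Z\tr e_\iota$, $\vartheta=\kappa/(1-\kappa)$ and $\eta=(np)^{-C_1}$, where $C_1$ is a large absolute constant. Define
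\[
U=\begin{pmatrix}\sqrt\vartheta\,V\tr\\ \eta Z\\0\end{pmatrix},\qquad
v=\frac1{\sqrt2}\begin{pmatrix}0\\-e_\iota\\1\end{pmatrix},\qquad
X=[\,U,\ \eta^{-2}v,\ 0\,],\qquad
Y=\begin{pmatrix}0\\0\\2/\eta\end{pmatrix},
\]
where the row blocks have heights $h$, $N$ and $1$. We call $\eta^{-2}v$ the \emph{anchor} column. It is the only part of the data that depends on $\iota$. Let $\delta_0=2^{-15}$ and
\[
\mathcal G=\big\{\nrm Z_F^2\le np/\delta_0,\quad\delta_0\le\nrm b\le\sqrt{m/\delta_0}\big\}.
\]
Markov's inequality and $\Prob(|b_1|<\delta_0)\le\delta_0$ give $\Prob(\mathcal G)\ge1-3\delta_0$.

\begin{lem}[The ridge solution]\label{lem:instance}
Let $\beta_U$ be the active part of $\brr$. On $\mathcal G$, the instance belongs to $\mathcal I(d,(np)^{C_0})$ for an absolute constant $C_0$, and
\[
\nrm{\beta_U-(b-\kappa Pb)}\le\kappa/5,\qquad\nrm{\brr}\le2\nrm b .
\]
\end{lem}

\begin{proof}
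Put $\chi=1/(1+\eta^4)$. Given $\beta_U$, the optimal anchor coefficient is $\beta_0=\eta^2\chi\,v\tr(Y-U\beta_U)$. Eliminating it gives
\[
\beta_U=(I+U\tr QU)^{-1}U\tr QY,\qquad Q=I-\chi vv\tr .
\]
We have $U\tr Y=0$, $U\tr v=-\eta b/\sqrt2$ and $v\tr Y=\sqrt2/\eta$. Hence $U\tr QY=\chi b$ and $U\tr QU=\vartheta P+W$, where $W=\eta^2(Z\tr Z-\chi bb\tr/2)$ satisfies $0\preceq W\preceq\eta^2Z\tr Z$. Since $(I+\vartheta P)^{-1}=I-\kappa P$, we obtain
\[
\nrm{\beta_U-(b-\kappa Pb)}\le(\eta^4+\eta^2\nrm Z^2)\nrm b,\qquad\nrm{\beta_U}\le\nrm b,\qquad|\beta_0|\le\sqrt2\,\eta+\eta^3\nrm b^2 .
\]
Note that $\kappa\ge1/(100n)$. For $C_1$ large enough, on $\mathcal G$ the first bound is at most $\min\{\kappa/5,\nrm b/4\}$ and the last is at most $\nrm b$. So $\nrm b/2\le\nrm{\brr}\le2\nrm b$.

On $\mathcal G$ we also have $\nrm X\le2\eta^{-2}$ and $\nrm Y\le4\nrm{\brr}/(\eta\delta_0)$. Finally, the map $G\mapsto\mathrm{tr}\,G(G+I)^{-1}$ is subadditive on positive semi-definite matrices. Apply this to $XX\tr=UU\tr+\eta^{-4}vv\tr$ and then to $U\tr U=\vartheta P+\eta^2Z\tr Z$. The result is $d_\lambda\le1+h\kappa+\eta^2\nrm Z_F^2\le3/2+d/4\le d$.
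\end{proof}

Let $Z_k$ consist of the columns of $Z$ held by worker $k$. Let $\cF_0$ be the $\sigma$-field generated by the partition, the seed, $\iota$ and all messages. Let $\cF_k$ be generated by $\cF_0$ and $Z_k$. We call a random vector $\xi\in\R^m$ \emph{local} if each coordinate $\xi_i$ is $\cF_k$-measurable on the event $\{i\in\cP_k\}$, for every $k$.

\begin{lem}[Estimating the group means]\label{lem:info}
For a protocol as in Theorem~\ref{thm:lower}, every local $\xi$ satisfies
\[
\E\nrm{Pb-\xi}^2\ge h/16\qquad\text{and}\qquad\Prob\big(\nrm{Pb-\xi}^2\ge h/128\big)\ge2^{-13}.
\]
\end{lem}

\begin{proof}
Condition on the partition and the seed. Given $\iota$, the message $\mathsf m_k$ is a function of $Z_k$. Hence the $Z_k$ are conditionally independent given $\cF_0$.

Suppose that worker $k$ does not hold the anchor, so that $\mathsf m_k$ does not depend on $\iota$. We claim that
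\[
\E\nrm{\E[Z_k\mid\mathsf m_k]}_F^2\le2ns\log2 .
\]
For a linear message, the conditional mean is the orthogonal projection of $Z_k$ onto a subspace of dimension at most $ns$, and the claim follows. For a message of $ns$ bits, consider a value with probability $\pi>0$ and conditional mean $\mu$. Jensen's inequality gives
\[
e^{\nrm\mu_F^2}\le\E\big[e^{\langle\mu,Z_k\rangle}\mid\mathsf m_k\big]\le e^{\nrm\mu_F^2/2}/\pi .
\]
So $\nrm\mu_F^2\le2\log(1/\pi)$, and the claim follows because the entropy of the message is at most $ns\log2$. Since $\iota$ is uniform and independent of $(Z_k,\mathsf m_k)$,
\begin{equation}\label{eq:info}
\sum_{i\in\cP_k\text{ active}}\E\big(\E[b_i\mid\cF_0]\big)^2\le\frac{2ns\log2}N\le3s .
\end{equation}

Call an active feature \emph{isolated} if its block contains neither the anchor nor another member of its group. Let $j\in\cP_k$ be active. Every isolated $i\ne j$ in the group of $j$ is held by a worker other than $k$, who holds no further member of that group. By conditional independence,
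\[
\Var\big((Pb)_j\mid\cF_k\big)\ge\frac1{g^2}\sum_{\substack{i\ne j\text{ isolated,}\\\text{in the group of }j}}\Var(b_i\mid\cF_0).
\]
We sum over $j$, use $(g-1)/g^2\ge1/(2g)$, and then apply \eqref{eq:info}. This shows that the conditional expectation of $\nrm{Pb-\xi}^2$ is at least $(\#\{\text{isolated features}\}-3Ks)/(2g)$. Since $g\le K$, a given active feature is isolated with probability
\[
\prod_{a=0}^{g-1}\Big(1-\frac{\tau-1}{p-1-a}\Big)\ge\Big(1-\frac1K\Big)^K\ge\frac14 .
\]
By \eqref{eq:params}, $\E\nrm{Pb-\xi}^2\ge(m/4-m/8)/(2g)=h/16$.

For the second statement, let $\clip$ truncate each coordinate to $[-4/\sqrt g,4/\sqrt g]$. Each $(Pb)_i$ is $\mathcal N(0,1/g)$, and $(|x|-4)_+\le x^2/16$ for real $x$. Hence $\E\nrm{Pb-\clip(Pb)}^2\le3h/256\le h/64$. The vector $\clip(\xi)$ is local, so the first statement and Minkowski's inequality give $\E\nrm{\clip(Pb)-\clip(\xi)}^2\ge h/64$. This squared norm is at most $\min\{\nrm{Pb-\xi}^2,64h\}$. Therefore
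\[
h/64\le h/128+64h\,\Prob\big(\nrm{Pb-\xi}^2\ge h/128\big).\qedhere
\]
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $\widehat\beta_U$ be the active part of the output. The vector $\xi=(b-\widehat\beta_U)/\kappa$ is local, and $\widehat\beta_U-(b-\kappa Pb)=\kappa(Pb-\xi)$. By Lemma~\ref{lem:info}, the events $\mathcal G$ and $\{\nrm{Pb-\xi}^2\ge h/128\}$ occur together with probability at least $2^{-13}-3\delta_0=\delta_0$. When they do, Lemma~\ref{lem:instance} and $h\ge24$ give
\[
\nrm{\widehat\beta-\brr}\ge\kappa\sqrt{h/128}-\kappa/5\ge\tfrac12\kappa\sqrt{h/128},\qquad\nrm{\brr}^2\le4gh/\delta_0 .
\]
The relative squared error is then at least $\delta_0\kappa^2/(2048g)$, which is at least $c_0\psi(d,K,s)$ by \eqref{eq:params}. By averaging, this happens with probability at least $\delta_0$ for some fixed $(Z,\iota)$ in $\mathcal G$. \qed

\paragraph{Proof of Corollary~\ref{cor:minimax}.}
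Let $C_2\ge1$ be a large absolute constant. If $Ks\le C_2d$, then $\psi\ge C_2^{-2}$ and we output zero. Otherwise there are two cases. If $s\ge26d$, we use Theorem~\ref{thm:pc} with $q=\lfloor s/2\rfloor$; here $\psi=d^2/(Ks^2)$. If $s<26d$, we use Theorem~\ref{thm:main} with sign projections and $\delta/2$ in place of $\delta$. Its condition on $s$ holds, and $d/(Ks)\le26\psi$. In both cases Markov's inequality gives the bound.

To bound the word length, scale so that $n\lambda=1$. The local solver applies $\Phi(U)=U\tr(UU\tr+I)^{-1}$ to $Y$, with $U=\bar X_k$. The derivative of $\Phi$ in the direction $F$ is
\[
(I+U\tr U)^{-1}F\tr(I+UU\tr)^{-1}-\Phi(U)F\Phi(U),
\]
and $\nrm{\Phi(U)}\le1/2$. So $\Phi$ is $\frac54$-Lipschitz. Rounding each transmitted entry to within $\nu$ therefore changes the output by at most $\frac54\nu\sqrt{Knp}\,\Lambda\nrm{\brr}$. As $\psi\ge p^{-2}$, the choice $\nu=1/(np^2\Lambda)$ preserves the bound. The entries have absolute value at most $\Lambda\sqrt p$, so $C\log(np\Lambda)$ bits suffice for each. \qed

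\section{Supporting results}\label{sec:support}

\paragraph{(F1) Sampling without replacement.}
The expectation of a convex function of a sum of draws without replacement from a finite population is at most its value under sampling with replacement (\citealp[Theorem~4]{hoeffding}; \citealp{gross}, for matrices). This can be applied to the trace exponential, one population at a time. The Laplace transform proof of the matrix Bernstein inequality \citep[Theorem~6.6.1]{tropp15} therefore covers independent samples without replacement from several populations. We use the following case. If the draws are $r'\times r'$ positive semi-definite matrices of norm at most $L$, and their sum $N$ has $\E N\preceq I$, then
\[
\Prob\big(\nrm{N-\E N}\ge x\big)\le2r'\exp\Big(-\frac{x^2/2}{L(1+x/3)}\Big).
\]

\paragraph{(F2) Gaussian matrices.}
A $K\times K$ matrix $Z$ with centred, jointly Gaussian entries satisfies $\E\nrm Z\le\sqrt{2v\log2K}$, where $v=\max\{\nrm{\E ZZ\tr},\nrm{\E Z\tr Z}\}$ \citep[Theorem~4.1.1]{tropp15}.

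\paragraph{(F3) Gaussian comparison and concentration.}
If every increment of one centred Gaussian process has variance at most that of the corresponding increment of another, then its expected supremum is at most that of the other. If $F$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\nrm{F-\E F}_{L^t}\le CL\sqrt t$ for $t\ge1$. See \citet[Theorems~7.2.11 and~5.2.2]{vershynin}.

\paragraph{(F4) Decoupling.}
Let $\xi_i$ be independent centred random vectors, let $(\xi_i')$ be an independent copy, and let $T_{ij}$ be matrix-valued bilinear maps. For $t\ge1$,
\[
\Big\Vert\sum_{i\ne j}T_{ij}(\xi_i,\xi_j)\Big\Vert_{L^t}\le4\Big\Vert\sum_{i,j}T_{ij}(\xi_i,\xi_j')\Big\Vert_{L^t}.
\]
The proof is that of \citet[Theorem~6.1.1]{vershynin}. For a uniformly random index set $S$, the left sum equals $4\E_S\sum_{i\in S,j\notin S}T_{ij}(\xi_i,\xi_j)$. For fixed $S$, the inner sum has the same law as the conditional expectation of the right sum given $(\xi_i)_{i\in S}$ and $(\xi_j')_{j\notin S}$. Two applications of Jensen's inequality finish the argument.

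\paragraph{(F5) Norms of random vectors.}
Let $y=B\xi$, where $\nrm B\le1$, $\nrm B_F^2\le\ell$, and $\xi$ is a standard Gaussian vector or a vector of independent signs. Then $\E e^{\nrm y^2/4}\le e^{\ell/2}$. In the Gaussian case the expectation is $\prod_i(1-\sigma_i^2/2)^{-1/2}$, where $\sigma_i\le1$ are the singular values of $B$, and each factor is at most $e^{\sigma_i^2/2}$. For signs, introduce an independent standard Gaussian vector $g$ and note that
\[
\E e^{\nrm{B\xi}^2/4}=\E e^{\langle g,B\xi\rangle/\sqrt2}\le\E e^{\nrm{B\tr g}^2/4}.
\]
By Jensen's inequality, any $K$ such vectors, independent or not, satisfy $\E\max_k\nrm{y_k}^2\le2\ell+4\log K$.

\end{document}
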